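# Sharp convergence rates for a symmetric generalized hybrid mapping and an equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of asymptotic regularity of the proximal–Mann method for finding a fixed point of an $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid mapping that also solves a monotone equilibrium problem. With constant parameters, the rate for either problem alone is polynomial. For the two together, the $N$-th residual has exact order $N^{-1/4}$ in the nonexpansive classes. In every other nondegenerate class it has exact order
$$(\log N)^{-\kappa},\qquad \kappa=\frac12\log_2\frac{\alpha}{|\beta+\delta|}.$$
For nonspreading mappings this is $1/\sqrt{\log N}$. The extragradient version also has a polylogarithmic rate in these classes. An example shows that there need be no uniform rate when the proximal parameter varies.

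**Keywords:** fixed point problem, equilibrium problem, nonspreading mapping, asymptotic regularity, last iterate, lower bound.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subset\mathbb H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [4] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\qquad\text{for all }y\in C.$$
Its solutions form the set $Sol(C,f)$.

A mapping $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-*symmetric generalized hybrid* [18] if, for all $x,y\in C$,
$$\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .$$
The main examples are

- the nonexpansive mappings, with parameters $(1,0,-1,0)$;
- the nonspreading mappings [14], with parameters $(2,-1,0,0)$;
- the hybrid mappings [17], with parameters $(3,-1,-1,0)$.

To find a point of $S=Sol(C,f)\cap Fix(T)$, Dinh, Hai and Kim [9] studied the iteration
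$$\begin{cases}u^k\in C,\quad f(u^k,y)+\frac1{\rho_k}\langle y-u^k,u^k-x^k\rangle\ge0\quad\forall y\in C,\\ x^{k+1}=\beta_k\big(\alpha_kx^k+(1-\alpha_k)Tx^k\big)+(1-\beta_k)Tu^k,\end{cases}\tag{1.1}$$
where $\alpha_k\to1$, together with extragradient variants. They proved weak convergence for symmetric generalized hybrid $T$. The case $\alpha_k=1$ with nonexpansive $T$ is due to Tada and Takahashi [16]. These theorems do not say how fast the residual
$$r_k=\|x^k-u^k\|+\|u^k-Tu^k\|$$
tends to zero, or whether anything is lost by enlarging the class of mappings.

For a single operator much is known. The residual of Mann's iteration for a nonexpansive mapping is $O(N^{-1/2})$ [3, 8]; see [11] for a more general scheme. The same rate holds for the proximal point algorithm [5, 13] and for the extragradient method for monotone Lipschitz variational inequalities [6, 12]. In these three methods a suitable residual decreases at every step. For (1.1), the usual Fejér argument gives only $\sum r_k^2<\infty$. This bounds the best residual among the first $N$, but gives no index after which the residual stays small. To our knowledge, no such index, uniform over the data, was known beyond nonexpansive mappings.

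We solve this problem, up to constant factors in the residual, for $\alpha_k=1$ and constant $\beta_k,\rho_k$. Apart from two degenerate cases, the worst-case order of $r_N$ depends only on
$$q=-\frac{\beta+\delta}{\alpha}\in[0,1).$$
It is $N^{-1/4}$ if $q=0$, and $(\log N)^{-\frac12\log_2(1/q)}$ if $q>0$. So the extension beyond nonexpansive mappings, which preserves weak convergence, makes the time needed for the residual to settle exponentially long.

Last iterates are known to lag behind best iterates in other methods, for instance by a logarithmic factor in the subgradient method [20]. Here the gap is between a power of $N$ and a power of $\log N$. It is caused by the interaction of the two problems: it disappears for $f=0$, but occurs already when the proximal step is the projection onto a hyperplane.

Section 2 contains the assumptions and four lemmas. Section 3 proves the matching bounds and treats the extragradient algorithm. Section 4 evaluates the rates for the classical classes and gives an example with variable $\rho_k$.

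## 2. Preliminaries

We use the following conditions, as in [9].

**Assumptions.**

- $(A_1)$ $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
- $(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
- $(A_3)$ $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in C$.
- $(A_4)$ For some $L_1,L_2>0$, $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$ on $C$.
- $(A_5)$ $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid, with $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$ and $\delta\ge0$.

**Lemma 2.1** ([4, 7]). *Assume $(A_1)$–$(A_3)$ and let $\rho>0$. For each $x\in\mathbb H$ there is a unique $u=T_\rho x\in C$ with $f(u,y)+\frac1\rho\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Moreover $Fix(T_\rho)=Sol(C,f)$, and*
$$\|T_\rho x-T_\rho y\|^2\le\|x-y\|^2-\|(x-T_\rho x)-(y-T_\rho y)\|^2 .$$

We rescale the parameters in $(A_5)$ so that $\alpha+\beta=1$, and write $Fx=x-Tx$. By the identity
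$$\|a-b'\|^2+\|a'-b\|^2=\|a-a'\|^2+\|b-b'\|^2+2\langle a-b,a'-b'\rangle,\tag{2.1}$$
the inequality defining $T$ is equivalent to (compare [1])
$$\|Tx-Ty\|^2\le\big(1-(\alpha+2\beta+\gamma)\big)\|x-y\|^2-2\beta\langle Fx,Fy\rangle-\delta\big(\|Fx\|^2+\|Fy\|^2\big).\tag{2.2}$$

Two cases are degenerate. If $\alpha+2\beta+\gamma>0$, then $T$ shrinks the distance to its fixed point by a fixed factor, and the convergence is linear. If $\beta+\delta>0$, then taking $y=x$ shows that $T$ is the identity. **From now on we assume**
$$\alpha+\beta=1,\qquad\alpha+2\beta+\gamma=0,\qquad 0\le\delta\le-\beta .\tag{2.3}$$
Then $\alpha\ge1$, $q\in[0,1)$ and $\alpha(1-q)=1+\delta$. Inequality (2.2) becomes
$$2\langle Fx-Fy,x-y\rangle\ge\alpha\big[(1-q)(\|Fx\|^2+\|Fy\|^2)-2\langle Fx,Fy\rangle\big].\tag{2.4}$$
If $q=0$, then $T$ is nonexpansive.

The next lemma adapts the classical proof of Kirszbraun's theorem; see [15].

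**Lemma 2.2.** *A mapping $F$ from a nonempty subset of $\mathbb H$ into $\mathbb H$ that satisfies (2.4) has an extension to $\mathbb H$ that satisfies (2.4).*

**Proof.** By Zorn's lemma it suffices to define $F$ at one new point $y$. Since (2.4) always holds on the diagonal, we need a vector $G$ such that, for all $x$ in the domain,
$$\Phi_x(G):=\alpha\big[(1-q)(\|Fx\|^2+\|G\|^2)-2\langle Fx,G\rangle\big]-2\langle Fx-G,x-y\rangle\le0 .$$
The sets $\{\Phi_x\le0\}$ are weakly compact, so we may consider finitely many points $x_i$.

Let $G$ minimize $\max_i\Phi_{x_i}$. By the optimality condition, there are convex weights $\pi_i$ on the active indices such that $G$ minimizes $\sum\pi_i\Phi_{x_i}$. Put $\bar F=\sum\pi_iFx_i$. Averaging (2.4) with weights $\pi_i\pi_j$ gives
$$2\sum\pi_i\langle Fx_i-\bar F,x_i-y\rangle\ge\alpha\Big[(1-q)\sum\pi_i\|Fx_i\|^2-\|\bar F\|^2\Big].$$
Hence $\max_i\Phi_{x_i}(G)\le\sum\pi_i\Phi_{x_i}(\bar F)\le-\alpha q\|\bar F\|^2\le0$. $\Box$

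**Lemma 2.3.** *For $\omega>0$ and $n\in\mathbb N$ there are unit vectors $\xi^0,\dots,\xi^n$ in a Euclidean space with $\langle\xi^i,\xi^j\rangle=\operatorname{sech}(\omega(i-j))$. They satisfy $\|\xi^j-\xi^{j-1}\|^2\le\omega^2$ and $\|\xi^{j+1}-2\xi^j+\xi^{j-1}\|^2\le5\omega^4$.*

**Proof.** The function $\operatorname{sech}$ is the characteristic function of the probability measure $d\nu=\frac12\operatorname{sech}(\pi s/2)\,ds$, whose second and fourth moments are $1$ and $5$. Take $\xi^j(s)=(\cos\omega js,\sin\omega js)$ in $L^2(\nu;\mathbb R^2)$. $\Box$

For a random vector $Z$ with finitely many values and an independent copy $Z'$, put
$$\operatorname{Var}Z=\mathbb E\|Z\|^2-\|\mathbb EZ\|^2=\tfrac12\mathbb E\|Z-Z'\|^2 .$$
Variance is concave: the variance of a mixture is at least the corresponding average of the variances.

The last lemma is the main tool for the upper bounds. Its index counts time backwards from the final iterate. The idea of averaging over shifts of an orbit comes from nonlinear ergodic theory [2].

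**Lemma 2.4.** *Let $0<q<1$, $K\ge1$, $N\ge2$, $x^*,p^0,\dots,p^N\in\mathbb H$ and $s_1,\dots,s_N\ge0$. Put $d^j=p^j-p^{j-1}$ and $\sigma(j)=s_1+\dots+s_j$. For a random index $I$ put*
$$V(I)=\operatorname{Var}p^I,\qquad\Delta(I)=V(I-1)-V(I)+\mathbb Es_I .$$
*Suppose that, for all $j$ and all random indices $I$ with values in $\{1,\dots,N\}$,*

- *(a) $\|d^j\|^2\le Ks_j$ and $\|p^j-x^*\|^2+\sigma(N)-\sigma(j)\le R^2$;*
- *(b) $\Delta(I)\le K(\mathbb E\sqrt{s_I})^2$;*
- *(c) $(1-q)\Delta(I)\le\mathbb Es_I+K\|\mathbb Ed^I\|\sqrt{\mathbb Es_I}$.*

*Then $s_1\le cR^2(\log N)^{-\log_2(1/q)}$, where $c$ depends only on $q$ and $K$.*

**Proof.** We write $c$ for constants depending only on $q,K$. Note that (b) implies $\Delta(I)\le K\mathbb Es_I$. By the definition of $\Delta$,
$$V(I)+\mathbb E[\sigma(I+n)-\sigma(I)]=V(I+n)+\sum_{i=1}^n\Delta(I+i).\tag{2.5}$$
Define
$$B(t)=\sup\{V(I)+\sigma(t)-\mathbb E\sigma(I):\ I\text{ is a random index},\ 0\le I\le t\}.$$
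This function is nondecreasing, and $B\le R^2$ by (a). Taking $I=0$, and then $I$ uniform on two indices, we get
$$\sigma(t)\le B(t),\qquad\|p^i-p^j\|^2\le4B(t)\quad(i,j\le t).\tag{2.6}$$

Fix an integer $M\ge4$ and a positive multiple $t$ of $M$. Put $L=2Mt$, $n_0=t^2/M^2$ and $U=ML^2$. Suppose that $U\le N$ and that a number $\Theta$ satisfies
$$B(U)\le\Theta,\qquad\eta:=\sigma(L)-\sigma(t)+\sigma(U)-\sigma(n_0)\le2\Theta/M^2 .\tag{2.7}$$
In the first two steps we show that
$$B(t)\le\Big(q+c\,\frac{\log M}M\Big)\Theta .\tag{2.8}$$

*Step 1: spreading out an index.* Let $0\le I\le t$ and $b=V(I)+\sigma(t)-\mathbb E\sigma(I)$. For $1\le m\le M$, let $I_m$ be the sum of $I$ and an independent uniform element of $\{t,2t,\dots,mt\}$. The law of $I_m-t$ is the mixture of the laws of $I$ and $I_{m-1}$ with weights $1/m$ and $(m-1)/m$. Terms containing $I_0$ are omitted below.

Apply (2.5) to $I_m-t$ with $n=t$. By concavity, its left side is at least $b/m+(m-1)V(I_{m-1})/m$. By (b), the sum on its right side is at most
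$$2K\sum_{i=1}^t\Big(\frac{\mathbb Es_{I+i}}{m^2}+\mathbb Es_{I_{m-1}+i}\Big)\le2K\Big(\frac\Theta{m^2}+\eta\Big)\le\frac{6K\Theta}{m^2}.$$
Thus $mV(I_m)\ge(m-1)V(I_{m-1})+b-6K\Theta/m$. Summing over $m$ gives $V(I_M)\ge b-c\,\Theta\log M/M$.

Let $J$ be the sum of $I_M$ and an independent uniform element of $\{1,\dots,t\}$. Then $t\le J\le L$. By (2.5) and (b), $V(I_M+i)\ge V(I_M)-K\eta$ for $1\le i\le t$. Concavity now gives
$$V(J)\ge b-c\,\Theta\log M/M .\tag{2.9}$$

*Step 2: two upper bounds for $V(J)$.* Put $X=\sigma(U)-\sigma(t)$. The definition of $B(U)$ gives
$$V(J)\le\Theta-X+\eta .\tag{2.10}$$

Split $(U/2,U]$ into $ML/2$ intervals of length $L$. One of them, say $(n,n+L]$, satisfies $\sigma(n+L)-\sigma(n)\le2\Theta/(ML)$. By (a) and the Cauchy–Schwarz inequality,
$$\|p^i-p^n\|^2\le2K\Theta/M\quad(n\le i\le n+L),\qquad\text{so}\qquad V(J+n)\le2K\Theta/M.\tag{2.11}$$
Note that $n\ge U/2\ge n_0+L$.

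We apply (2.5) to $J$ with this $n$. The terms $\Delta(J+i)$ with $i>n_0$ add up to at most $K\eta$. For $i\le n_0$, telescoping and (2.6) give
$$\|\mathbb Ed^{J+i}\|=\frac1t\big\|\mathbb E\big(p^{I_M+i+t}-p^{I_M+i}\big)\big\|\le\frac{2\sqrt\Theta}t .\tag{2.12}$$
Also $\sum_{i\le n_0}\sqrt{\mathbb Es_{J+i}}\le\sqrt{n_0\Theta}=t\sqrt\Theta/M$. Using (c) for these $i$, we obtain
$$(1-q)V(J)\le q\sum_{i=1}^n\mathbb Es_{J+i}+\frac{c\,\Theta}M\le qX+\frac{c\,\Theta}M .$$
Adding $q$ times (2.10) cancels $X$ and gives $V(J)\le q\Theta+c\,\Theta/M$. Together with (2.9), this proves (2.8).

*Step 3: choice of scales.* Let $\tau\ge1$ be an integer with $\tau':=\tau^2M^{6M^2+4}\le N$. Consider the values $t=\tau M^{3l}$, $1\le l\le M^2$. The corresponding intervals $(t,L]$ are pairwise disjoint, and so are the intervals $(n_0,U]$. All of them lie in $(0,\tau']$. Hence one of these values satisfies $\eta\le2\sigma(\tau')/M^2$, so that (2.7) holds with $\Theta=B(\tau')$. Therefore
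$$B(\tau)\le(q+c\log M/M)\,B(\tau').$$

Take $M_i=(i+2)^2$, $\tau_0=1$ and $\tau_{i+1}=\tau_i^2M_i^{6M_i^2+4}$. Then $\log\tau_i\le c_02^i$ for an absolute constant $c_0$, and $\sum_i\log M_i/M_i<\infty$. It follows that
$$s_1\le B(1)\le c\,q^iR^2\qquad\text{whenever }c_02^i\le\log N.$$
The largest such $i$ gives the assertion. If there is none, then $\log N<c_0$ and the bound $s_1\le R^2$ suffices. $\Box$

## 3. Main Results

We first consider (1.1) with $\alpha_k=1$, $\beta_k=1-h$ and $\rho_k=\rho$.

**Algorithm 1**

**Initialization.** Choose $x^0\in C$, $\rho>0$ and $h\in(0,1)$.

**Iteration $k$** $(k=0,1,2,\dots)$.

- *Step 1.* Compute $u^k=T_\rho x^k$.
- *Step 2.* Set $x^{k+1}=(1-h)x^k+hTu^k$.

Unless stated otherwise, the positive constants $c,c_1,c_2,K$ depend only on $\alpha,\delta,h$.

For the lower bounds we prescribe a finite orbit and then interpolate it, as in performance estimation [10, 13]. We take $C=\mathbb H$, a unit vector $e$, and
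$$f(x,y)=\big(|\langle y,e\rangle|-|\langle x,e\rangle|\big)/\rho .\tag{3.1}$$
This bifunction satisfies $(A_1)$–$(A_4)$ with any $L_1,L_2>0$. On the unit ball, $T_\rho$ is the projection onto $e^\perp=Sol(C,f)$.

**Lemma 3.1.** *Let $N\ge1$, $p^0,\dots,p^{N+1}\in e^\perp$, $\|p^{N+1}\|\le1$, $d^j=p^j-p^{j-1}$ and $\psi_j>0$. Suppose that, for $1\le i,j\le N+1$,*
$$\|p^j\|^2-\|p^{j-1}\|^2\ge\frac\alpha h\|d^j\|^2+(1-q)\psi_j^2,\tag{3.2}$$
$$\|p^i-p^j\|^2-\|p^{i-1}-p^{j-1}\|^2\ge\frac\alpha h\|d^i-d^j\|^2+(1-q)(\psi_i^2+\psi_j^2)-2\psi_i\psi_j .\tag{3.3}$$
*Then there is $T:\mathbb H\to\mathbb H$ satisfying $(A_5)$, with $T0=0$, such that Algorithm 1 with the bifunction (3.1) and $x^0=p^{N+1}$ gives*
$$\|u^N-Tu^N\|\ge\frac{\psi_1}{\sqrt{\alpha h}},\qquad\|x^N-u^N\|\ge\frac{h\psi_2}{\sqrt{\alpha h}},\qquad\|x^{N+1}-x^N\|\ge\|d^1\|.$$

**Proof.** By (3.2), the points $0,p^1,\dots,p^{N+1}$ are distinct. Define
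$$F0=0,\qquad Fp^j=\frac{d^j}h-\frac{\psi_j}{\sqrt{\alpha h}}\,e .$$
We have
$$2h\langle Fp^i-Fp^j,p^i-p^j\rangle=\|p^i-p^j\|^2-\|p^{i-1}-p^{j-1}\|^2+\|d^i-d^j\|^2 .$$
Since $(1-q)(\|d^i\|^2+\|d^j\|^2)-2\langle d^i,d^j\rangle\le\|d^i-d^j\|^2$, condition (3.3) implies (2.4) for the pair $p^i,p^j$. In the same way, (3.2) implies it for the pair $p^j,0$. Extend $F$ by Lemma 2.2 and put $Tx=x-Fx$.

Neither $T$ nor $T_\rho$ increases norms, so the iterates stay in the unit ball. Induction gives $u^k=p^{N+1-k}$ and $x^k=u^k+t_ke$, where
$$t_0=0,\qquad t_{k+1}=(1-h)t_k+h\psi_{N+1-k}/\sqrt{\alpha h}.$$
The three bounds follow. $\Box$

We can now prove the main theorem.

**Theorem 3.1.** *Let the parameters satisfy (2.3) with $q>0$, and put $\kappa=\frac12\log_2(1/q)$. There are $c_1,c_2>0$ such that the following hold for every $N\ge2$.*

*(i) Under $(A_1)$–$(A_3)$ and $(A_5)$, Algorithm 1 satisfies, for every $x^*\in S$,*
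$$r_N\le c_2\|x^0-x^*\|(\log N)^{-\kappa}.$$

*(ii) There are a Euclidean space $\mathbb H=C$, a bifunction (3.1), a mapping $T$ satisfying $(A_5)$ and a point $x^0$, with $0\in S$ and $\|x^0\|\le1$, such that*
$$\min\big\{\|x^N-u^N\|,\ \|u^N-Tu^N\|,\ \|x^{N+1}-x^N\|\big\}\ge c_1(\log N)^{-\kappa}.$$

**Proof of (i).** For $x\in C$ write $u=T_\rho x$, $w=x-u$, $v=Fu$ and $x^+=x-h(w+v)$. Introduce the quadratic forms
$$P(w,v)=h\big[\|w\|^2+\delta\|v\|^2+(1-h)\|w+v\|^2\big],$$
$$Q(w,v)=h\big[\|w\|^2-\beta\|v\|^2+(1-h)\|w+v\|^2\big].$$
The form $P$ is bounded above and below by positive multiples of $\|w\|^2+\|v\|^2$. Lemma 2.1 and (2.2) give
$$\begin{aligned}\|x^+-x^*\|^2&=(1-h)\|x-x^*\|^2+h\|Tu-x^*\|^2-h(1-h)\|w+v\|^2\\&\le\|x-x^*\|^2-P(w,v).\end{aligned}\tag{3.4}$$

Now let $x$ be random. The same facts, applied to two independent copies, give
$$\operatorname{Var}u\le\operatorname{Var}x-\operatorname{Var}w,\qquad\operatorname{Var}Tu\le\operatorname{Var}u-\beta\|\mathbb Ev\|^2-\delta\,\mathbb E\|v\|^2,$$
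$$\operatorname{Var}x^+=(1-h)\operatorname{Var}x+h\operatorname{Var}Tu-h(1-h)\operatorname{Var}(w+v).$$
Consequently
$$\operatorname{Var}x^+-\operatorname{Var}x+\mathbb EP(w,v)\le Q(\mathbb Ew,\mathbb Ev).\tag{3.5}$$
Because $(1-q)(1-\beta)=1+\delta$, the form $(1-q)Q-P$ vanishes when $w+v=0$. Hence, for all $w,v$,
$$(1-q)Q(w,v)\le P(w,v)+c\|w+v\|\sqrt{P(w,v)}.\tag{3.6}$$

We apply Lemma 2.4, with $N+1$ in place of $N$, to $p^j=x^{N+1-j}$. Let $s_j$ be the value of $P(w,v)$ at $x=p^j$, and note that $d^j=h(w+v)$ there.

Condition (a) holds with $R=\|x^0-x^*\|$, by (3.4). Condition (b) follows from (3.5), since $Q(\mathbb Ew,\mathbb Ev)\le c(\mathbb E\|w\|+\mathbb E\|v\|)^2$. Condition (c) follows from (3.5), (3.6) and Jensen's inequality $P(\mathbb Ew,\mathbb Ev)\le\mathbb EP(w,v)$. As $r_N^2\le cs_1$, assertion (i) follows.

**Proof of (ii).** The orbit will have about $\log_2\log N$ orthogonal components. Each one shrinks and passes a fraction close to $q$ of its squared norm to a component whose speed is about the square root of its own.

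*Step 1: parameters.* Put $\Lambda=6\alpha/h$ and, for $l\ge1$,
$$\eta_l=\frac{q\,2^{-l}}{16\Lambda},\qquad\mu_l=\eta_l^4\,2^{-2^l},\qquad\omega_l=\frac{\mu_l}{\eta_l}.$$
Then
$$\omega_l\le\eta_l\le q/4,\qquad\mu_{l+1}\le\mu_l/16,\qquad\Lambda\omega_l^2\le\eta_l\mu_{l+1}.\tag{3.7}$$
Let $m\ge1$ be the least integer with $2^{2^m}\ge N+1$. Define
$$A_m=1-q,\qquad A_l=\frac{(q-2\eta_{l+1})(1-\eta_{l+1})}{1+\eta_l}\,A_{l+1}\quad(1\le l<m).$$
We have $A_l\le qA_{l+1}$, $\sum\eta_l<\infty$ and $2^m\le2\log_2(N+1)$. Hence
$$\sum_{l=1}^mA_l\le1,\qquad A_1\ge c\,q^m\ge c(\log N)^{-2\kappa}.\tag{3.8}$$

*Step 2: the orbit.* Put $g_l(j)=(1+\mu_l)^{-j}$ for $l\le m$, and $g_{m+1}(j)=1$. For $l\le m$ and $0\le j\le N+1$, define $a_l(j)>0$ by
$$a_l(j)^2=A_l\big[g_{l+1}(j)-(1-\eta_l)g_l(j)\big].$$
Thus $\eta_lA_lg_{l+1}\le a_l^2\le A_lg_{l+1}$. Let $\xi_l^j$ be the vectors of Lemma 2.3 for $\omega=\omega_l$. Place them in mutually orthogonal subspaces of $e^\perp$, and set
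$$p^j=\sum_{l=1}^ma_l(j)\,\xi_l^j .$$
By (3.8), $\|p^j\|\le1$.

In passing from $j$ to $j-1$, the quantity $a_l^2$ loses an amount $O_l(j)$ and gains an amount $G_l(j)$. Precisely, $a_l(j-1)^2=a_l(j)^2-O_l(j)+G_l(j)$, where
$$O_l=(1-\eta_l)A_l\mu_lg_l,\qquad G_l=A_l\mu_{l+1}g_{l+1}\quad(l<m),\qquad G_m=0 .$$
Both $O_l$ and $G_l$ lie in $[0,\omega_la_l^2]$. Hence $|a_l(j)-a_l(j-1)|\le\omega_la_l(j)$, and
$$\|d^j\|^2=\sum_l\Big[(a_l(j)-a_l(j-1))^2+a_l(j)a_l(j-1)\|\xi_l^j-\xi_l^{j-1}\|^2\Big]\le3\sum_l\omega_l^2a_l(j)^2.\tag{3.9}$$
Define $\psi_j>0$ by
$$\psi_j^2=\sum_{l=1}^m(1+\omega_l)O_l(j).$$

*Step 3: norms.* For $l<m$, the definition of $A_l$ and (3.7) give
$$(q-2\eta_{l+1})O_{l+1}=(1+\eta_l)A_l\mu_{l+1}g_{l+1}\ge G_l+\Lambda\omega_l^2a_l^2 .$$
Since $\mu_m(N+1)\le1$, we have $O_m\ge A_m\mu_m/6$. By (3.7), this gives $\eta_mO_m\ge\Lambda\omega_m^2a_m^2$. Add these inequalities and use $1-(1-q)(1+\omega_l)\ge q-\eta_l$. With (3.9) we obtain
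$$\|p^j\|^2-\|p^{j-1}\|^2=\sum_l\big(O_l(j)-G_l(j)\big)\ge(1-q)\psi_j^2+\frac{2\alpha}h\|d^j\|^2 .\tag{3.10}$$

*Step 4: inner products.* Fix $l$ and let $\zeta=g_l(1)/g_{l+1}(1)\in(0,1)$. Put
$$\lambda_j=\frac{O_l(j)}{a_l(j)^2}=\frac{\mu_l(1-\eta_l)\zeta^j}{1-(1-\eta_l)\zeta^j}\le\omega_l .$$
As a function of real $j\ge0$, $\log\lambda_j$ has derivative of modulus at most $|\log\zeta|/\eta_l\le\omega_l$. Therefore
$$\frac{\lambda_i+\lambda_j}2=\sqrt{\lambda_i\lambda_j}\,\cosh\Big(\frac12\log\frac{\lambda_i}{\lambda_j}\Big)\le\sqrt{\lambda_i\lambda_j}\,\cosh(\omega_l(i-j)).$$
Moreover $a_l(j-1)/a_l(j)\ge\sqrt{1-\lambda_j}\ge1-(1+\omega_l)\lambda_j/2>0$. It follows that
$$\big[a_l(i)a_l(j)-a_l(i-1)a_l(j-1)\big]\operatorname{sech}(\omega_l(i-j))\le(1+\omega_l)\sqrt{O_l(i)O_l(j)} .$$
Summing over $l$ and using the Cauchy–Schwarz inequality, we get
$$\langle p^i,p^j\rangle-\langle p^{i-1},p^{j-1}\rangle\le\psi_i\psi_j .\tag{3.11}$$

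*Step 5: conclusion.* Inequality (3.10) implies (3.2). Adding (3.10) for $i$ and $j$ and subtracting twice (3.11) gives (3.3).

The numbers $\eta_1,\mu_1,\omega_1$ do not depend on $N$. Hence $\psi_1^2,\psi_2^2\ge O_1(2)\ge cA_1$, and
$$\|d^1\|^2\ge2a_1(0)a_1(1)(1-\operatorname{sech}\omega_1)\ge cA_1.$$
Lemma 3.1 and (3.8) complete the proof. $\Box$

**Remark 3.1.** By (3.4), at most $c\|x^0-x^*\|^2/\varepsilon^2$ indices have $r_k>\varepsilon$. A user who monitors $r_k$ can therefore stop after polynomially many steps. Theorem 3.1 determines how late the exceptional indices can occur.

The example in (ii) depends on $N$. In infinite dimensions, a single problem already shows that the rate cannot be improved.

**Corollary 3.1.** *Let $q>0$ and $0<\varepsilon_k\to0$. There is one problem in $\ell^2$, satisfying $(A_1)$–$(A_5)$ with $S\ne\emptyset$, and one starting point for which*
$$\limsup_{k\to\infty}\frac{r_k(\log k)^{\kappa}}{\varepsilon_k}=\infty .$$

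**Proof.** Choose $N_i\uparrow\infty$ with $\varepsilon_{N_i}\le4^{-i}$, $i\ge1$. Take the examples of Theorem 3.1(ii) for $N_i$, scale the $i$-th by $2^{-i}$, and form the orthogonal sum of the mappings and of the starting points. The sum is well defined because the mappings do not increase norms, and (2.4) is additive.

Let $\Pi$ be the projection onto the closed span of the vectors $e$ of these examples, and put $f(x,y)=(\|\Pi y\|-\|\Pi x\|)/\rho$. Then $T_\rho x=x-\Pi x$ on the unit ball, so the algorithm acts on each summand separately. Thus $r_{N_i}\ge c_12^{-i}(\log N_i)^{-\kappa}$. $\Box$

The upper bound extends to the Ishikawa form (1.1) when the parameters converge at a polynomial rate.

**Corollary 3.2.** *Let $\rho_k=\rho$, $\alpha_k,\beta_k\in[0,1]$, and $(1-\alpha_k)+|\beta_k-(1-h)|\le c'k^{-a}$ for some $a\in(0,1]$. Then Theorem 3.1(i) holds for (1.1), with a constant that also depends on $a$ and $c'$.*

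**Proof.** The points $x^k,u^k,Tx^k,Tu^k$ lie within $R=\|x^0-x^*\|$ of $x^*$, so we may assume that $N$ is large. For $k\ge N/2$, the point $x^{k+1}$ differs from $(x^k)^+$ by at most $cRN^{-a}$. Hence (3.4), the first inequality of (a), and conditions (b), (c) hold on these steps with additive errors at most $\varepsilon=cR^2N^{-a}$.

Apply Lemma 2.4 to the last $\lfloor N^a/2\rfloor$ steps, replacing $s_j$ by $s_j+\varepsilon/q$. This raises the left side of (c) by $(1-q)\varepsilon/q$ and its right side by at least $\varepsilon/q$, which absorbs the error. Conditions (a) and (b) hold with a larger $K$ and with $cR^2$ in place of $R^2$. Finally, $\log\lfloor N^a/2\rfloor\ge c\log N$. $\Box$

Without the equilibrium problem, the rate is polynomial again.

**Corollary 3.3.** *If $f=0$ in Theorem 3.1(i), then $r_N\le c\|x^0-x^*\|N^{-a}$ for some $a=a(\alpha,\delta,h)>0$.*

**Proof.** Now $w=0$, so (3.5) gives $\Delta(I)\le c\|\mathbb Ed^I\|^2$. Repeat the proof of Lemma 2.4 with $I=0$, replacing $B(U)\le\Theta$ in (2.7) by $\sigma(U)\le\Theta$. This suffices for (2.9), with $b=\sigma(t)$, and for (2.11).

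Applying (2.5) and (b) to an index uniform on $\{i,i+t\}$ gives
$$\|p^{i+t}-p^i\|^2\le\|p^{n+t}-p^n\|^2+4K\sigma(U)\le c\,\Theta\qquad(i\le n).$$
By the equality in (2.12), $\Delta(J+i)\le c\,\Theta/t^2$ for $i\le n_0$. Hence (2.5) gives
$$V(J)+\sigma(U)-\sigma(t)-\eta\le c\,\Theta/M.$$
With (2.9), this yields $\sigma(U)\le c\,\Theta\log M/M$.

In Step 3 take $\Theta=\sigma(\tau')$ and a fixed large $M$. Then $\sigma(\tau^2)\le\frac12\sigma((D\tau)^2)$, where $D=M^{3M^2+2}$. So $s_1\le2^{-i}R^2$ whenever $D^{2i}\le N$. $\Box$

It remains to treat $q=0$, which includes the setting of [16].

**Theorem 3.2.** *Let (2.3) hold with $q=0$, and let $N\ge1$. Under $(A_1)$–$(A_3)$ and $(A_5)$, Algorithm 1 satisfies $r_N\le c_2\|x^0-x^*\|N^{-1/4}$ for every $x^*\in S$. There is an example of the kind described in Theorem 3.1(ii) with*
$$\min\{\|x^N-u^N\|,\ \|u^N-Tu^N\|\}\ge c_1N^{-1/4}.$$

**Proof.** The upper bound is the classical argument. The map $x\mapsto x^+$ is nonexpansive, so $\|x^{k+1}-x^k\|$ is nonincreasing. By (3.4), $\|x^{N+1}-x^N\|\le cRN^{-1/2}$, where $R=\|x^0-x^*\|$. A second use of (3.4) gives $r_N^2\le cR\|x^{N+1}-x^N\|$.

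For the lower bound, let $\Lambda\ge4$ be a constant to be chosen. We may assume $N\ge\Lambda$, since for smaller $N$ one can start later on a longer orbit. Define $\omega>0$ by $\Lambda\omega^2=1/(N+1)$, so that $\Lambda\omega\le1$. With $\xi^j$ from Lemma 2.3, put
$$y_j=\exp(-\omega j),\qquad a_j=1-\frac{y_j^2}{16},\qquad b_j=(1+\Lambda\omega^2)^{j/2},$$
$$p^j=(a_j\xi^j,\ b_j\xi^j),\qquad\psi_j=\sqrt{\omega/8}\;y_j .$$
Let $\vartheta=\operatorname{sech}(\omega(i-j))$. Then
$$(1-\vartheta)(y_i^2+y_j^2)=(y_i-y_j)^2,\qquad\|a_i\xi^i-a_j\xi^j\|^2=(a_i-a_j)^2+2(1-\vartheta)a_ia_j .$$
With $\chi=\exp(2\omega)-1\in[2\omega,1]$, we have
$$a_ia_j-a_{i-1}a_{j-1}\ge\frac{15\chi}{256}(y_i^2+y_j^2),\qquad(a_{i-1}-a_{j-1})^2-(a_i-a_j)^2\le\frac{12\chi}{256}(y_i-y_j)^2 .$$
So the first component contributes at least $\psi_j^2$ to the left side of (3.2), and at least $(\psi_i-\psi_j)^2$ to that of (3.3). The second component contributes at least $\Lambda\omega^2$ and $2\Lambda\omega^2(1-\vartheta)$, respectively.

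The sequences $a_j,b_j,\xi^j$ are bounded, with first differences $O(\omega)$ and second differences $O(\omega^2)$, all with absolute constants. Also $1-\vartheta$ is at least an absolute multiple of $\min\{1,\omega^2(i-j)^2\}$. Hence there is an absolute constant $c_0$ with
$$\|d^j\|^2\le c_0\omega^2,\qquad\|d^i-d^j\|^2\le c_0\omega^2(1-\vartheta).$$
For $\Lambda=\max\{4,c_0\alpha/h\}$, both (3.2) and (3.3) hold. Since $\|p^j\|\le2$, Lemma 3.1 applies to $p^j/2$ and $\psi_j/2$. Finally, $\psi_1,\psi_2\ge cN^{-1/4}$. $\Box$

We turn to the extragradient algorithm of [9], again with $\alpha_k=1$ and constant parameters.

**Algorithm 2**

**Initialization.** Choose $x^0\in C$, $0<\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$ and $h\in(0,1)$.

**Iteration $k$** $(k=0,1,2,\dots)$.

- *Step 1.* Compute
$$y^k=\arg\min_{y\in C}\big\{\rho f(x^k,y)+\tfrac12\|y-x^k\|^2\big\},\qquad z^k=\arg\min_{y\in C}\big\{\rho f(y^k,y)+\tfrac12\|y-x^k\|^2\big\}.$$
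- *Step 2.* Set $x^{k+1}=(1-h)x^k+hTz^k$.

**Theorem 3.3.** *Assume (2.3), $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$. There are $c,\kappa'>0$, depending only on $\alpha,\delta,h,\rho L_1,\rho L_2$, such that Algorithm 2 satisfies, for $N\ge2$ and $x^*\in S$,*
$$\|x^N-y^N\|+\|y^N-z^N\|+\|z^N-Tz^N\|\le c\|x^0-x^*\|(\log N)^{-\kappa'}.$$
*If $q>0$, no such bound holds with $\kappa'>\kappa$.*

**Proof.** For the bifunction (3.1), $y^k=z^k=T_\rho x^k$. So the last assertion follows from Theorem 3.1(ii).

Let $y,z$ be computed from $x\in C$, and put
$$a=(1-2\rho L_1)\|x-y\|^2+(1-2\rho L_2)\|y-z\|^2.$$
For $p\in C$, the optimality conditions give
$$\rho[f(y,p)-f(y,z)]\ge\langle x-z,p-z\rangle,\qquad\rho[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle .$$
Adding them and using $(A_4)$, we obtain the standard estimate (see [19])
$$\|z-p\|^2\le\|x-p\|^2-a+2\rho f(y,p).\tag{3.12}$$

Let $y',z',a'$ be computed from a second point $x'$. Use (3.12) with $p=y'$ and add the symmetric inequality. By $(A_1)$ and (2.1),
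$$\|z-z'\|^2\le\|x-x'\|^2-a-a'+2\langle x-y,x'-y'\rangle-2\langle z-y,z'-y'\rangle .$$
For random $x$, this yields $\operatorname{Var}z\le\operatorname{Var}x-\mathbb Ea+\|\mathbb E(x-y)\|^2$.

Put $x^+=(1-h)x+hTz$ and $s=h[a+\delta\|Fz\|^2+(1-h)\|x-Tz\|^2]$. The quantity $s$ is comparable to $\|x-y\|^2+\|y-z\|^2+\|Fz\|^2$. As in (3.5),
$$\operatorname{Var}x^+-\operatorname{Var}x+\mathbb Es\le h\big[\|\mathbb E(x-y)\|^2-\beta\|\mathbb EFz\|^2+(1-h)\|\mathbb E(x-Tz)\|^2\big]\le K(\mathbb E\sqrt s)^2$$
for some $K\ge2$. Since $f(y,x^*)\le0$, (3.12) also gives $\|x^+-x^*\|^2\le\|x-x^*\|^2-s$.

Thus the reversed orbit satisfies (a) and (b) of Lemma 2.4, after enlarging $K$ if necessary. By (b), it satisfies (c) with $1-1/K$ in place of $q$. The lemma gives the bound. $\Box$

## 4. Examples

Theorems 3.1 and 3.2 give the following orders for Algorithm 1 when $\operatorname{dist}(x^0,S)\le1$.

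| Class of $T$ | $q$ | Worst-case $r_N$ | Steps until $r_k$ stays below $\varepsilon$ |
|---|---|---|---|
| nonexpansive | $0$ | $N^{-1/4}$ | $\Theta(\varepsilon^{-4})$ |
| hybrid | $1/3$ | $(\log N)^{-(\log_23)/2}$ | $\exp\Theta(\varepsilon^{-2/\log_23})$ |
| nonspreading | $1/2$ | $(\log N)^{-1/2}$ | $\exp\Theta(\varepsilon^{-2})$ |

The convergence theorems of [9, 16] allow any sequence $\rho_k$ bounded away from zero. In that generality there is no uniform rate, even for linear data.

**Example 4.1.** *Let (2.3) hold, $\alpha_k=1$ and $\beta_k=1-h$. There is a fixed sequence $\rho_k\in\{1,2\}$ with the following property. For infinitely many $N$, some problem satisfying $(A_1)$–$(A_5)$, with $T$ linear and nonexpansive, $0\in S$ and $\|x^0\|=1$, has $r_N\ge c>0$.*

**Proof.** Let $\varepsilon\in(0,1)$ be small and put $\varepsilon_l=\varepsilon^{(4/3)^l}$ for $l\ge0$. In $\mathbb R^{m+1}$, with orthonormal basis $e_0,\dots,e_m$, define the skew matrices
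$$B_l=\varepsilon_l(e_{l-1}e_l^\top-e_le_{l-1}^\top),\qquad1\le l\le m.$$
Let $X$ and $Y$ be their sums over odd and even $l$, respectively. Put $A=X+Y$, $W=X+2Y$, and
$$f(x,y)=\langle Ax,y-x\rangle,\qquad T=I+\big(I-\tfrac\alpha2W\big)^{-1}W .$$
Since $W$ is skew, $2\langle Fx,x\rangle=\alpha\|Fx\|^2$. So $T$ is nonexpansive and satisfies (2.4).

One step of (1.1) is the nonexpansive linear map $G_\rho=(1-h)I+hT(I+\rho A)^{-1}$. Expanding the two inverses gives
$$G_\rho=I+h\big[(1-\rho)X+(2-\rho)Y\big]+E_\rho .$$
Here $E_\rho$ is a sum of boundedly many terms $ZZ_1Z_2$, with $Z_1,Z_2\in\{X,Y\}$ and $\|Z\|\le c$, uniformly in $m$ and $\varepsilon$. For $l\ge2$, its norm on $\operatorname{span}\{e_l,e_{l-1}\}$ is at most $c\,\varepsilon_{l-1}\varepsilon_{l-2}\le c\,\varepsilon_l^{5/4}$.

Take $\rho=1$ for even $l$ and $\rho=2$ for odd $l$. On that plane, $G_\rho$ then differs by at most $c\,\varepsilon_l^{5/4}$ from a rotation through the angle $\pm h\varepsilon_l$. By nonexpansiveness the errors at most add up. So $\lfloor\pi/(2h\varepsilon_l)\rfloor$ steps carry $e_l$ to within $c\,\varepsilon_l^{1/4}$ of $\pm e_{l-1}$. For small $\varepsilon$, independent of $m$, the stages $l=m,\dots,2$ together carry $e_m$ to within $1/4$ of $\pm e_1$.

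Concatenate these schedules for $m=m_1<m_2<\cdots$. Since $\|G_\rho e_m-e_m\|\le4\varepsilon_m$, we can choose $m_i$ so large that all earlier steps move $x^0=e_{m_i}$ by at most $1/4$. At the end $N$ of the $i$-th schedule, $|\langle x^N,e_1\rangle|\ge1/2$. As $\|A\|\le2$,
$$r_N\ge\|x^N-u^N\|\ge\tfrac13\|Ax^N\|\ge\tfrac13|\langle Ax^N,e_0\rangle|\ge\varepsilon_1/6 .\qquad\Box$$

## 5. Conclusions

We have found the exact worst-case order of the last residual of the proximal–Mann method with constant parameters, for every nondegenerate class of symmetric generalized hybrid mappings allowed by $(A_5)$. The order depends only on $q=-(\beta+\delta)/\alpha$, and no choice of $h$ or $\rho$ changes it. The upper bound extends to Ishikawa parameters that converge at a polynomial rate, while a varying proximal parameter can destroy every uniform rate.

For the extragradient algorithm with $q>0$, the rate lies between two powers of $\log N$, and its exact exponent remains open. We have not treated the linesearch algorithm of [9], or upper bounds for pseudomonotone bifunctions.
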